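# Minimax-Optimal Width Allocation for Over-the-Air Federated Learning With Slimmable Random-Feature Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A slimmable network lets each device in federated learning (FL) run only the first $m$ neurons of a shared model, and over-the-air computation (AirComp) sums the resulting updates through a noisy channel. This paper determines, up to logarithmic factors, how many devices are needed at every width. The setting is least-squares regression with bounded, frozen random neurons, a target of known smoothness $r\ge 1/2$, one sample per device, and expected received energy $E$ per device. Let $D=\varepsilon^{-1/(2r)}$. For worst-case excess risk $\varepsilon$, the necessary and sufficient number of devices of width at least $m$ is of order $D/\varepsilon+D/\sqrt{\varepsilon E}$ for $m\le D$, and of order $D/(m\varepsilon)+(1+D/\sqrt m)/\sqrt{\varepsilon E}$ for $D<m\le1/\varepsilon$. The converse covers all interactive analog and digital protocols in which a device accesses its input through its sub-model. The matching protocol is analog and uses labels only at width $\lfloor D\rfloor$. The result gives the minimax risk of every width allocation, and it extends to a fixed set of device classes with different data distributions.

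**Index Terms**—Federated learning, over-the-air computation, slimmable neural network, random features, minimax risk.

## I. INTRODUCTION

Wireless FL must work with devices that can compute little and transmit little. Slimmable neural networks (SNNs) [2] reduce computation by giving each device a prefix of one model. AirComp reduces transmission cost by letting the channel add the updates. Zhang, Zhang, Wang, and Yang [1] combine the two in Air-FedSNN, bound its stationarity error, and allocate widths under energy budgets. Their bound has no converse, and their allocation rule maximizes the sum of the widths as a stand-in for accuracy. Two questions remain:

- *What accuracy can a given fleet reach?* An answer must account for widths and channel noise together, over all protocols.
- *Which allocation should be used?* In particular, can data seen only by narrow sub-models count fully toward a much wider model?

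We answer both questions for least-squares regression with bounded, frozen random neurons. Each device holds one sample, all devices have the same expected received energy, and the smoothness $r\ge1/2$ of the target is known. The contributions are as follows:

1) We determine the minimax excess risk for every assignment of widths and every energy level, up to logarithmic factors.
2) We identify a calibration cost of nested models. Beyond a critical width $D$, the required number of devices decays only as $1/m$, however much narrow data is available. Channel noise adds a term of order $1/\sqrt m$ and a term that does not decay with $m$.
3) We give a matching analog protocol. It reads labels only at width $\lfloor D\rfloor$, although the trained model has width of order $D^{2r}$.
4) We derive the optimal allocation. If computation cost is quadratic in width, $r\ge1$, and transmit energy is sufficient, its cost is smaller than that of any common width by nearly a factor $1/\varepsilon$.

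Section II discusses earlier work. Section III gives the model and the protocol, Section IV states the main theorems, Section V treats width allocation, and Section VI concludes. The longer proofs are in the appendices.

## II. RELATED WORKS

1) *AirComp-based FL:* Analog gradient aggregation is studied in [7], and limits on parametric estimation over the air in [8]. Our converse uses the comparison between Fisher and mutual information from [9], in a way that parallels the van Trees arguments for private learning in [10]. At a single width and $r=1/2$, our channel term has the form of a known rate for private linear prediction [11].

2) *SNN-based FL:* HeteroFL [3] and FjORD [4] train nested sub-models. The bounds in [1], [5] contain error terms caused by masking, and [6] exhibits an irreducible bias of independent subnetwork training. These results concern particular algorithms.

3) *Random features:* Without a capacity assumption, kernel regression attains excess risk $\varepsilon$ from the optimal number of samples, of order $\varepsilon^{-1-1/(2r)}$ (see [12], [14]). The random-feature guarantees in [13], [14] reach this rate by evaluating about $1/\varepsilon$ neurons on every sample. An early-stopped wide student can outperform a narrow teacher [15], and a student can attain minimax rates in suitable regimes [16]. In [15], one distillation can at best square the teacher's error. Learning from a few attributes per sample, freely chosen rather than nested, is studied in [21].

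4) *Key Differences from Existing Works:* We give a necessary and sufficient condition at each width separately, with channel noise included. The protocol borrows telescoping from multilevel Monte Carlo [17], mixed differences from [18], and early-stopped distillation from [15]. To our knowledge, the width-by-width characterization, the calibration lower bound, and the alternating protocol that meets it are new.

## III. PROPOSED FRAMEWORK

### A. Preliminary

1) *Learning task:* Device $k\in\{1,\dots,n\}$ holds one sample $(x_k,y_k)$. The samples are independent with law $P$, except in Theorem 2. Let $f^*(x)=\mathbb E[y\mid x]$. For functions, $\|\cdot\|$ is the norm of $L^2(P)$. The excess risk of $\hat f$ is $\|\hat f-f^*\|^2$.

2) *Slimmable network:* The neurons are $\phi_j(x)=\phi(x;\omega_j)$ for $j\le M$, where the $\omega_j$ are public, IID, and independent of the data. The output weights are trained. Device $k$ has width $m_k\le M$ and observes
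$$(\phi_1(x_k),\dots,\phi_{m_k}(x_k),y_k).$$
The *width profile* is $N(m)=\#\{k:m_k\ge m\}$. We write
$$\psi_m=m^{-1/2}(\phi_1,\dots,\phi_m),\qquad K_m(x,x')=\langle\psi_m(x),\psi_m(x')\rangle,\qquad K=\mathbb E_\omega K_m .$$
The same letters denote the integral operators on $L^2(P)$.

3) *Protocols:* In each of finitely many channel uses $i$, the server receives
$$Y_i=\sum_kX_{k,i}+Z_i,\qquad Z_i\sim\mathcal N(0,1)\ \text{independently}.$$
Channel gains are absorbed into the symbols. The downlink is noiseless, so $X_{k,i}$ may be any function of the observation of device $k$, public randomness, and $Y_1,\dots,Y_{i-1}$. Each device must satisfy $\mathbb E\sum_iX_{k,i}^2\le E$, where $E>0$. At the end, the server outputs a network $\hat f=\sum_{j\le M}a_j\phi_j$.

### B. Width Levels and Device Groups

Fix $r\ge1/2$ and $\varepsilon\in(0,1/2]$. Put $D=\varepsilon^{-1/(2r)}$, and let $\theta_m=1$ for $m\le D$ and $\theta_m=1/m$ for $m>D$. The *critical profile* is
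$$N_\varepsilon(m)=\frac{D\theta_m}{\varepsilon}+\frac{1+D\sqrt{\theta_m}}{\sqrt{\varepsilon E}},\qquad 1\le m\le 1/\varepsilon. \tag{1}$$

The protocol assumes $N\ge N_\varepsilon$ and $\varepsilon\le\varepsilon_0(r)$, where $\varepsilon_0(r)$ is sufficiently small. Set
$$\Lambda=\lceil\log_2(1/\varepsilon)\rceil,\qquad T=\lfloor D/\Lambda^8\rfloor,\qquad M_l=2^l\lfloor D\rfloor\quad(0\le l\le L),$$
where $L$ is maximal with $M_L\le1/\varepsilon$. Then $L+1\le\Lambda$.

For each level $l$, reserve $2\Lambda$ groups of
$$B_l=\lfloor N_\varepsilon(M_l)/(2\Lambda^2)\rfloor$$
devices of width at least $M_l$. All groups can be made disjoint by filling them from the widest level down. Indeed, $N_\varepsilon$ is nonincreasing, so levels $l,\dots,L$ use at most $2\Lambda^2B_l\le N(M_l)$ devices.

### C. AirComp-Based Fitting

Training has stages $p=0,\dots,\Lambda-1$. In stage $p$, set
$$e_p=\max\{2^{-p},\Lambda^{8r+3}\sqrt\varepsilon\},\qquad \nu_s=\frac{e_p^2}{\Lambda^5(s+1)}. \tag{2}$$

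The routine $\mathrm{Fit}(m,g,t)$ runs $t$ steps of gradient descent on a group of $B$ devices, with labels $g(x_k,y_k)$. It starts from $w_0=0$. In step $s$, device $k$ sends
$$\frac{g(x_k,y_k)-\langle w_s,\psi_m(x_k)\rangle}{B\sqrt{\nu_s}}\,\psi_m(x_k). \tag{3}$$
The server obtains $w_{s+1}$ by adding $\sqrt{\nu_s}$ times the received vector to $w_s$. The routine returns $\langle w_t,\psi_m\rangle$.

### D. Narrow Correction and Wide Distillation

The server keeps sub-models $f_0,\dots,f_L$, where $f_l$ uses the first $M_l$ neurons. A bar denotes clipping to $[-1,1]$.

**Algorithm 1.** Initialize all $f_l=0$. In each stage, perform the following two steps. Each step uses one fresh group per level.

1. *Narrow correction.* The groups compute
$$c_0=\mathrm{Fit}(M_0,\,y-\bar f_0,\,64T),\qquad c_l=\mathrm{Fit}(M_0,\,\bar f_{l-1}-\bar f_l,\,64T)\quad(l\ge1).$$
Set $g_l=\bar f_l+c_0+\dots+c_l$.

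2. *Wide distillation.* The groups compute
$$b_0=\mathrm{Fit}(M_0,g_0,T),\qquad b_l=\mathrm{Fit}(M_l,g_l,T)-\mathrm{Fit}(M_{l-1},g_{l-1},T)\quad(l\ge1).$$
Both runs in $b_l$ use the same group. Set $f_l=b_0+\dots+b_l$.

After the last stage, output $f_L$.

**Remark 1.** A level-$l$ device evaluates only $M_l$ neurons, and only level $0$ reads labels. The first step moves the error into directions where the kernel is small. The second step retrains from zero and stops before it learns those directions. Together they contract the error.

## IV. MINIMAX ANALYSIS

We use two standard assumptions of random-feature theory [13], [14].

**Assumption 1.** (Boundedness): $|\phi(x;\omega)|\le1$ and $|y|\le1$.

**Assumption 2.** (Source Condition): $f^*=K^rh$ for some $h$ with $\|h\|\le1$.

The minimax risk is
$$R^*=\sup_{\text{neuron families}}\ \inf_{\text{protocols}}\ \sup_P\ \mathbb E\|\hat f-f^*\|^2,$$
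subject to these assumptions. A protocol must meet the energy constraint for every admissible $P$. Constants in $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on $r$.

The first lemma controls one run of $\mathrm{Fit}$. Let $\hat P$ be the empirical law of its group and $\|\cdot\|_B$ the norm of $L^2(\hat P)$. Let $\hat K_m$ and $\hat K$ be the integral operators with $\hat P$ in place of $P$. For a random function $Z$, write
$$[\![Z]\!]=(\mathbb E\|Z\|^2)^{1/2},\qquad [\![Z]\!]_B=(\mathbb E\|Z\|_B^2)^{1/2}.$$
Define the residuals
$$\hat u_s=(I-\hat K_m)^sg,\quad u_s=(I-K_m)^sg,\quad \hat v_s=(I-\hat K)^sf^*,\quad v_s=(I-K)^sf^*.$$
Without channel noise, $\mathrm{Fit}(m,g,t)$ returns $g-\hat u_t$.

**Lemma 1.** Let Assumptions 1 and 2 hold, with $\varepsilon\le\varepsilon_0(r)$, $t\le64T$, and $B\ge\Lambda^6t/256$. Suppose that the group is independent of the pair formed by $g$ and the neurons, and that $\mathbb E\sup|g|^2\le\varepsilon^{-4}$. Put $\rho=\min\{r,1\}$ and $\Delta=[\![g-f^*]\!]+\Lambda/\sqrt m$. Then
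$$[\![\hat u_t-u_t]\!]\lesssim\Lambda\sqrt{t/B}\,[\![g]\!]+\varepsilon^2, \tag{4}$$
$$[\![\hat u_t-u_t-(\hat v_t-v_t)]\!]\lesssim\Lambda\sqrt{t/B}\,\Delta+\varepsilon^2, \tag{5}$$
$$[\![\hat u_s]\!]_B\lesssim\Lambda(s+1)^{-\rho}+\Delta\qquad(s\le t). \tag{6}$$

*Proof.* See Appendix A. ∎

The term $\hat v_t-v_t$ in (5) does not depend on the width. It therefore cancels between the two runs in $b_l$, which is why the wide groups can be small.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $r\ge1/2$, $E>0$, and $\varepsilon\in(0,1/2]$. In the model of Section III-A, every width profile $N$ satisfies the following.

(a) If $N(m)\ge N_\varepsilon(m)$ for all $m\le1/\varepsilon$, then
$$R^*\lesssim\varepsilon\log^{16r+6}(1/\varepsilon).$$
For $\varepsilon\le\varepsilon_0(r)$, Algorithm 1 meets the energy constraint, and its sub-models satisfy
$$\mathbb E\|f_l-f^*\|^2\lesssim\Lambda^{16r+6}\varepsilon+\Lambda^2/M_l\qquad(0\le l\le L).$$

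(b) If $N(m)<N_\varepsilon(m)$ for even one $m\le1/\varepsilon$, then $R^*\gtrsim\varepsilon$.

*Proof.* See Appendices B and C. ∎

Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which $N\ge N_\varepsilon$, or $1/2$ if there are none. Theorem 1 gives
$$\varepsilon^*\lesssim R^*\lesssim\varepsilon^*\log^{16r+6}(1/\varepsilon^*)$$
for every fleet. It has the following consequences, up to logarithmic factors.

1) *Narrow data can count fully.* For $E\ge\varepsilon$, the total number of devices is $D/\varepsilon$, as in centralized kernel regression. Most of them need only width $D$. A smoother target lowers this width, although the model needs width $1/\varepsilon$.

2) *Every intermediate width matters.* Even over a perfect channel, a fraction $1/m$ of those $D/\varepsilon$ devices must reach width $m$, for each $D<m\le1/\varepsilon$. No amount of narrower data makes up a shortfall.

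3) *Channel noise binds at large widths first.* For $m\le D$, it is immaterial once $E\gtrsim\varepsilon$. For $m>D$, it is immaterial exactly when $E\gtrsim\max\{m\varepsilon,\,m^2\varepsilon/D^2\}$. This agrees with the greater sensitivity of outer blocks observed in [1].

Next, suppose that the devices belong to known classes $c$, with arbitrary laws $P_c$ and profiles $N^{(c)}$. The target law is $P=\sum_c\pi_cP_c$, with known weights $\pi_c>0$. Assumption 2 is imposed on $P$ only.

**Theorem 2.** In this non-IID setting, Theorem 1 holds with $N=\min_cN^{(c)}$. The constant in (b) is multiplied by $\min_c\pi_c^{2r+1}$.

*Proof.* For (a), reserve one device from every class for each place in each group. Independently for each place, draw a class from $\pi$ and activate its device. The active samples are IID from $P$. No device spends more energy than its place does, so Theorem 1(a) applies.

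For (b), let class $c$ violate the critical profile. Take any IID instance and add an input at which all neurons vanish. Put all other classes at this input, with label zero. Give class $c$ the IID instance, with labels multiplied by $\pi_c^r$. The kernel operator of the mixture is $\pi_cK$, so Assumption 2 holds. The signals of the other classes depend only on public information. A protocol for the mixture therefore yields one for class $c$ alone, with risk multiplied by at most $\pi_c^{-2r-1}$. Apply Theorem 1(b). ∎

Thus profiles add when the data are IID, whereas every class needs its own wide devices when the classes may differ arbitrarily.

## V. ENERGY-AWARE WIDTH ALLOCATION

### A. Problem Formulation

Suppose that a device of width $m$ is charged $m^a$ units of computation energy, for a fixed $a\ge1$. The energy figures in [1, Table I] grow roughly as $m^2$. For IID data, consider
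$$\min_{n,\,m_1,\dots,m_n}\ \sum_km_k^a\qquad\text{subject to}\quad R^*\le\varepsilon. \tag{7}$$

### B. Optimal Allocation

**Corollary 1.** Under the assumptions of Theorem 1, the value of (7) is
$$\max_{m\le1/\varepsilon}m^aN_\varepsilon(m),$$
up to powers of $\log(1/\varepsilon)$ and constants depending on $r$ and $a$. One allocation attains this for every $a$.

*Proof.* Every allocation costs at least $m^aN(m)$ for each $m$. By Theorem 1(b), a feasible allocation has $N\ge N_{C\varepsilon}$ for a suitable constant $C$ and small $\varepsilon$.

By Theorem 1(a), the profile $\lceil N_{\varepsilon'}\rceil$ is feasible when $\varepsilon'$ is $\varepsilon$ divided by a suitable logarithmic factor. It costs
$$\sum_m\big(m^a-(m-1)^a\big)\lceil N_{\varepsilon'}(m)\rceil\le2a\big(1+\ln(1/\varepsilon')\big)\max_mm^aN_{\varepsilon'}(m).$$
By (1), these changes of $\varepsilon$ alter the maximum only by the stated factors. ∎

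If $E\ge\max\{1,\varepsilon^{1/r-1}\}$, the first term of (1) dominates. A fleet of one common width still needs order $D/\varepsilon$ devices, and its width must be of order $1/\varepsilon$, by Theorem 1(b). Table I compares the two designs.

TABLE I. Resources for risk $\varepsilon$, up to logarithmic factors, when $r>1/2$ and $E\ge\max\{1,\varepsilon^{1/r-1}\}$.

| | Common width | Critical profile |
|---|---|---|
| Number of devices | $\varepsilon^{-1-1/(2r)}$ | $\varepsilon^{-1-1/(2r)}$ |
| Width of a typical device | $\varepsilon^{-1}$ | $\varepsilon^{-1/(2r)}$ |
| Devices at full width | $\varepsilon^{-1-1/(2r)}$ | $\varepsilon^{-1/(2r)}$ |
| Cost for $a=2$ | $\varepsilon^{-3-1/(2r)}$ | $\varepsilon^{-1-1/(2r)-\max\{1,1/r\}}$ |

**Remark 2.** Maximizing the sum of the widths under a quadratic budget makes the widths equal, up to rounding. In the regime of Table I, this analogue of the surrogate in [1] is polynomially suboptimal.

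## VI. CONCLUSION

For slimmable random-feature regression with one sample per device, the critical profile (1) determines the minimax risk of every width allocation over the air, up to logarithmic factors. Narrow devices can supply all the labels, provided that wider devices are present in the proportions given by (1).

The lower bound is a worst case over neuron families, so particular networks may need less. Open directions include: 1) trained hidden layers; 2) unequal transmit energies, large local datasets, and unknown $r$.

## APPENDIX A
## PROOF OF LEMMA 1

We repeatedly use $\mu(1-\mu)^k\le1/(k+1)$ on $[0,1]$, and $\sum_{k\le t}1/k\le\Lambda$. In particular,
$$\|v_s\|\le(s+1)^{-\rho},\qquad \|v_T\|\lesssim T^{-r}.$$

*Concentration.* The Bernstein inequality of [19] concerns $q$ IID centered symmetric matrices with $\|X\|\le b$, $\|\mathbb EX^2\|\le\sigma^2$, and $\operatorname{tr}\mathbb EX^2\le\sigma^2\kappa$. It states that the top eigenvalue of their mean exceeds $\sqrt{2\sigma^2u/q}+bu/(3q)$ with probability at most $\kappa u/(e^u-u-1)$. It extends to operators by finite-rank compression.

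Let $\hat\Sigma$ be the empirical second moment of $q\ge48t$ IID vectors $z$ of norm at most one, and let $\Sigma=\mathbb E\,z\otimes z$. Apply the inequality to
$$\pm(\Sigma+1/t)^{-1/2}(z\otimes z-\Sigma)(\Sigma+1/t)^{-1/2},$$
with $b=\sigma^2=\kappa=t$ and $u=q/(16t)$. Except with probability $2te^{-q/(32t)}$,
$$\tfrac12(\Sigma+1/t)\preceq\hat\Sigma+1/t\preceq\tfrac32(\Sigma+1/t). \tag{8}$$

*Kernel facts.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Then $\sup|h|\le\|h\|_{\mathcal H}$, and $\|f^*\|_{\mathcal H}\le1$ because $r\ge1/2$. On $\mathcal H$, both $K$ and $\hat K$ are positive contractions, and $\|h\|_B^2=\langle h,\hat Kh\rangle_{\mathcal H}$.

For a signed measure $\gamma$, write $K\gamma=\int K(\cdot,x)\,d\gamma$. If $\gamma$ and $x$ do not depend on the neurons, then
$$\mathbb E_\omega\big((K_m-K)\gamma(x)\big)^2\le\frac1m\mathbb E_\omega\Big(\int\phi(\cdot;\omega)\,d\gamma\Big)^2=\frac{\|K\gamma\|_{\mathcal H}^2}{m}. \tag{9}$$
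We have
$$u_s-v_s=(I-K_m)^s(g-f^*)-\sum_{k<s}(I-K_m)^{s-1-k}(K_m-K)v_k$$
and $\|Kv_k\|_{\mathcal H}\le1/(k+1)$. The same identity and bound hold with hats. Hence (9) gives
$$[\![u_s-v_s]\!]\le\Delta,\qquad[\![\hat u_s-\hat v_s]\!]_B\le\Delta. \tag{10}$$

Put $z_s=\hat v_s-v_s$ and $\zeta_s=(\hat K-K)v_s$. Then
$$z_s=-\sum_{k<s}(I-\hat K)^{s-1-k}\zeta_k,\qquad \mathbb E\|\zeta_k\|_{\mathcal H}^2\le\frac{(k+1)^{-2\rho}}{B}. \tag{11}$$

*Proof of (6).* Since $\|\hat K^{1/2}(I-\hat K)^j\|\le(j+1)^{-1/2}$,
$$[\![z_s]\!]_B\le B^{-1/2}\sum_{k<s}(s-k)^{-1/2}(k+1)^{-\rho}\lesssim\Lambda(s+1)^{-\rho}.$$
For the last inequality, split the sum at $s/2$ and use $B\ge s$. Add $[\![v_s]\!]_B=\|v_s\|$ and (10).

*Two propagation bounds.* Let $C$ and $\hat C$ be the second moments of $\psi_m$ under $P$ and $\hat P$, and put $\lambda=1/t$. Let $\mathcal A$ be the event $C+\lambda\preceq2(\hat C+\lambda)$. By (8), given $g$ and the neurons, $\mathcal A$ fails with probability at most $\varepsilon^{10}$.

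The weight vectors of the empirical and population fits have norm at most $t\sup|g|$, and $\sup|z_t|\le2$. The failure of $\mathcal A$ therefore contributes $O(\varepsilon^2)$ to (4) and (5).

Let $k<t$. For any $h$, put $\xi=\int h\psi_m\,d(\hat P-P)$. Then
$$(I-\hat K_m)^k(\hat K_m-K_m)h=\langle(I-\hat C)^k\xi,\psi_m\rangle.$$
On $\mathcal A$, its norm is at most
$$2\|(\hat C+\lambda)(I-\hat C)^k\|\,\|(C+\lambda)^{-1/2}\xi\|.$$
Suppose that $h$ is determined by $g$ and the neurons. Then $\mathbb E\|(C+\lambda)^{-1/2}\xi\|^2\le t[\![h]\!]^2/B$, so
$$[\![\mathbf 1_{\mathcal A}(I-\hat K_m)^k(\hat K_m-K_m)h]\!]\le\frac4{k+1}\sqrt{t/B}\,[\![h]\!]. \tag{12}$$

For arbitrary $h$, the function $h-(I-\hat K_m)^kh$ has weight vector $F(\hat C)\hat C^{1/2}a$. Here $\|a\|\le\|h\|_B$ and $F(\mu)=\sum_{i<k}(1-\mu)^i\le\min\{t,1/\mu\}$. Since $(\mu+\lambda)\mu F(\mu)^2\le2$, on $\mathcal A$ we have
$$\|(I-\hat K_m)^kh\|\le\|h\|+2\|h\|_B. \tag{13}$$

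*Proof of (4).* Unroll the recursion
$$\hat u_{s+1}-u_{s+1}=(I-\hat K_m)(\hat u_s-u_s)-(\hat K_m-K_m)u_s,$$
and apply (12) with $\|u_s\|\le\|g\|$.

*Proof of (5).* Let $d_s=\hat u_s-u_s-z_s$ and $\gamma_s=\hat v_s\hat P-v_sP$. Subtracting the recursion for $z_s$ from the preceding one gives $d_0=0$ and
$$d_{s+1}=(I-\hat K_m)d_s-(\hat K_m-K_m)(u_s-v_s)-(K_m-K)\gamma_s.$$
By (10) and (12), the middle terms contribute $O(\Lambda\sqrt{t/B}\,\Delta)$ to $[\![\mathbf 1_{\mathcal A}d_t]\!]$.

The measure $\gamma_s$ does not depend on the neurons, and $K\gamma_s=\zeta_s+\hat Kz_s$. By (11),
$$\|K\gamma_s\|_{\mathcal H}\le\|\zeta_s\|_{\mathcal H}+\sum_{k<s}\frac{\|\zeta_k\|_{\mathcal H}}{s-k}.$$
By (9), (13), and $\rho\ge1/2$, the last terms contribute at most
$$\frac3{\sqrt m}\sum_{s<t}\big(\mathbb E\|K\gamma_s\|_{\mathcal H}^2\big)^{1/2}\lesssim\frac{\Lambda}{\sqrt m}\sqrt{t/B}.$$
This proves (5). ∎

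## APPENDIX B
## PROOF OF THEOREM 1(a)

For $\varepsilon>\varepsilon_0(r)$, output zero. Assume now that $\varepsilon\le\varepsilon_0(r)$. In this appendix, $\theta_{(l)}=\theta_{M_l}$ and $K_{(l)}=K_{M_l}$.

We prove by induction that, at the start of stage $p$,
$$[\![f_l-f^*]\!]\le e_p+2\Lambda/\sqrt{M_l}\qquad\text{for all }l. \tag{14}$$
This holds for $p=0$. For $p=\Lambda$ it gives the stated risk bounds, since $2^{-\Lambda}\le\varepsilon$ and $M_L>1/(2\varepsilon)$.

*Errors of one run.* We have $B_l\ge N_\varepsilon(M_l)/(4\Lambda^2)$ and $\theta_{(l)}\ge\varepsilon$. Thus, for $t\le64T$,
$$t/B_l\le256\Lambda^{-6}\varepsilon/\theta_{(l)}\le256\Lambda^{-6}.$$
Put $\sigma_l=e_p+\Lambda\sqrt{\theta_{(l)}}$. Then
$$\Lambda\sqrt{t/B_l}\;\sigma_l+\varepsilon^2\lesssim e_p/\Lambda^2. \tag{15}$$

Channel noise adds $\sum_s\sqrt{\nu_s}(I-\hat C)^{t-1-s}Z_s$ to the weights, where the $Z_s$ are independent standard Gaussian vectors. Since $\operatorname{tr}C\le1$ and $\operatorname{tr}\hat C\le1$, its effect in either $[\![\cdot]\!]$ or $[\![\cdot]\!]_B$, at any step, is at most
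$$\Big(\sum_s\nu_s\Big)^{1/2}\le e_p/\Lambda^2. \tag{16}$$

The labels in step 1 are bounded by $2$. The weights of each $c_l$ therefore have root mean square norm $O(T+\sqrt{M_0})$. It follows that $\mathbb E\sup|g_l|^2\le\varepsilon^{-4}$, so Lemma 1 applies to every run.

*Narrow correction.* Clipping does not increase the distance to $f^*$. By (14), the labels at level $l$ have $[\![\cdot]\!]$-norm $O(\sigma_l)$. The labels at levels $0,\dots,l$ sum to $y-\bar f_l$, and $K_{(0)}y=K_{(0)}f^*$. Summing (4), (15), and (16) over at most $\Lambda$ levels gives
$$g_l-f^*=(I-K_{(0)})^{64T}(\bar f_l-f^*)+O(e_p/\Lambda), \tag{17}$$
where the remainder is measured in $[\![\cdot]\!]$. In particular, $[\![g_l-f^*]\!]\lesssim e_p+\Lambda/\sqrt{M_l}$.

*Wide distillation.* Put $S_l=I-(I-K_{(l)})^T$. By (4), (15), and (16),
$$b_0=S_0g_0+O(e_p/\Lambda^2).$$
For $l\ge1$, apply (5) to both runs in $b_l$. Each has $\Delta\lesssim\sigma_l$, and their common term $\hat v_T-v_T$ cancels. Hence
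$$b_l=S_lg_l-S_{l-1}g_{l-1}+O(e_p/\Lambda^2).$$
Summing and using (17), the new sub-model $f_l^+$ satisfies
$$f_l^+-f^*=S_l(I-K_{(0)})^{64T}(\bar f_l-f^*)-(I-K_{(l)})^Tf^*+O(e_p/\Lambda). \tag{18}$$

*Contraction.* Apply (8) to the neurons $\phi_j\in L^2(P)$, with $t=64T$. Except with probability $\Lambda\varepsilon^{10}$, we have $K_{(l)}\preceq3K_{(0)}+2/t$ for every $l$. Also $S_l^2\preceq TK_{(l)}$. On this event,
$$\|S_l(I-K_{(0)})^t\|^2\le T\Big(\frac3{2t+1}+\frac2t\Big)\le\frac1{16}.$$
Off this event, the first term of (18) has norm at most $2$.

By (10) with $g=f^*$, the second term of (18) has $[\![\cdot]\!]$-norm at most $\Lambda/\sqrt{M_l}+O(T^{-r})$. Moreover, $T^{-r}\lesssim\Lambda^{8r}\sqrt\varepsilon\le e_p/\Lambda^3$. Therefore
$$[\![f_l^+-f^*]\!]\le\frac14\Big(e_p+\frac{2\Lambda}{\sqrt{M_l}}\Big)+\frac\Lambda{\sqrt{M_l}}+O(e_p/\Lambda).$$
Since $e_{p+1}\ge e_p/2$ and $\Lambda$ is large, (14) follows for $p+1$.

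*Energy.* At level $l$, the residual in (3) has $[\![\cdot]\!]_B$-norm $O(\Lambda(s+1)^{-\rho}+\sigma_l)$. In step 2 this follows from (6) and (16). In step 1 it follows from $\|\hat u_s\|_B\le\|g\|_B$ and (16).

A device takes part in at most two runs, and the members of a group are exchangeable. Its expected energy is therefore at most a constant times
$$\frac{\Lambda^5}{B_l^2e_p^2}\sum_{s<64T}(s+1)\big[\Lambda^2(s+1)^{-2\rho}+\sigma_l^2\big]\lesssim\frac{\Lambda^5}{B_l^2}\Big[\frac{\Lambda^3D^{2-2\rho}+T^2\Lambda^2\theta_{(l)}}{e_p^2}+T^2\Big].$$
Put $Q=(1+D^2\theta_{(l)})/\varepsilon$. Then
$$Q\ge D^2,\qquad D^{2-2\rho}=\max\{1,D^2\varepsilon\}\le\varepsilon Q,\qquad e_p^2\ge\Lambda^{14}\varepsilon.$$
The last bracket is thus $O(\Lambda^{-11}Q)$. By (1), $B_l^2\ge Q/(16\Lambda^4E)$. The energy is $O(E/\Lambda^2)$, which is at most $E$ when $\varepsilon_0(r)$ is small. ∎

## APPENDIX C
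## PROOF OF THEOREM 1(b)

Fix $m\le1/\varepsilon$ and write $N=N(m)$. Call a device *wide* if its width is at least $m$, and *narrow* otherwise. Enlarging $M$ cannot increase $R^*$, so assume $M\ge m$. We prove
$$R^*\gtrsim\Big[\frac1\varepsilon+\frac{N}{D\theta_m}\min\Big\{1,\frac{NE}D\Big\}\Big]^{-1}, \tag{19}$$
$$R^*\gtrsim\big[m+N^2E\big]^{-1}. \tag{20}$$
If $N<N_\varepsilon(m)$, then $N$ is less than three times one of
$$D\theta_m/\varepsilon,\qquad D\sqrt{\theta_m/(\varepsilon E)},\qquad 1/\sqrt{\varepsilon E}.$$
In the first two cases (19) gives $R^*\gtrsim\varepsilon$. In the third case (20) does.

### A. Reduction to Latent Models

A *latent model* consists of a random parameter $\tau$, a latent input $\xi$ of fixed law, and random functions $\mu_1,\mu_2,\dots$ of $\xi$. These functions take values in $[-1,1]$ and are IID given $\tau$. Put $G_\tau=\mathbb E[\mu_1\otimes\mu_1\mid\tau]$. The target is $f_\tau=G_\tau^rh_\tau$, with $\|h_\tau\|\le1$.

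Each sample draws a fresh $\xi$. Its neuron outputs $\phi_j$ and label $y$ are then conditionally independent signs, with means $\mu_j(\xi)$ and $f_\tau(\xi)$.

**Lemma 2.** Suppose that, in some latent model, every protocol with prior-averaged energy at most $2E$ per device satisfies $\mathbb E\min\{4,\|\hat f-f_\tau\|^2\}\ge\mathcal B$. Then $R^*\ge\mathcal B/2$.

*Proof.* Take $x\in\{\pm1\}^J$ and $\phi(x;\omega)=x_\omega$, with $\omega$ uniform on $\{1,\dots,J\}$. Draw $\tau$ and $\mu_1,\dots,\mu_J$. Given $\xi$, let the coordinates $x_i$ be independent signs with means $\mu_i(\xi)$.

Regard $K$ and $G_\tau$ as operators on functions of $(\xi,x)$. Given $\tau,\xi,\xi'$, the value $K(x,x')$ is an average of $J$ IID signs with mean $G_\tau(\xi,\xi')$. Hence $\mathbb E\|K-G_\tau\|_{\mathrm{HS}}^2\le1/J$. By polynomial approximation, $A\mapsto A^r$ is uniformly continuous on positive contractions. Thus $f^*=K^rh_\tau$ satisfies $\mathbb E\|f^*-f_\tau\|^2\to0$ as $J\to\infty$.

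Also $f^*=K^r\mathbb E[h_\tau\mid x]$, and $|f^*|\le1$. Taking $y$ to be a sign with mean $f^*(x)$ therefore gives an admissible $P$.

The indices $\omega_1,\dots,\omega_M$ are distinct with probability $1-o(1)$. The labels can be coupled to those of the latent model with probability $1-o(1)$. So the two experiments agree with probability $1-o(1)$, uniformly over protocols.

Take a protocol for this neuron family with risk at most $R^*+\eta$. Silence any device just before its energy would exceed a cap $A$. This changes the outcome with probability at most $nE/A$. In the latent model, the capped protocol has energy at most $E+A\cdot o(1)$ per device and truncated risk at most
$$2(R^*+\eta)+4nE/A+o(1).$$
Let $J\to\infty$, then $A\to\infty$ and $\eta\to0$. ∎

### B. Information Through the Channel

Let $W$ be a set of devices. Condition on the parameter and on side information $U$ that includes the public randomness and all observations outside $W$. Suppose that each $k\in W$ observes a function of a variable $O_k$. Let $\mathcal E_k$ be its conditional expected energy, and let $Y$ be the channel transcript.

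**Lemma 3.** We have
$$I(O_W;Y)\le\tfrac12|W|\sum_{k\in W}\mathcal E_k. \tag{21}$$
Suppose further that the $O_k$ are independent, and that their scores $S_k$ for a parameter in $\mathbb R^d$ are $\sigma^2$-sub-Gaussian in every unit direction. Then the trace of the Fisher information of $Y$ is at most
$$\sigma^2|W|\min\Big\{d,\sum_{k\in W}\mathcal E_k\Big\}. \tag{22}$$

*Proof.* Mutual information is at most the average divergence from any fixed reference law. Use the law of the transcript when $W$ is silent. The chain rule gives
$$I(O_W;Y)\le\tfrac12\mathbb E\sum_i\Big(\sum_{k\in W}X_{k,i}\Big)^2,$$
and (21) follows by Cauchy–Schwarz. Under independence, the same argument gives
$$I(O_k;Y)\le I(O_k;Y\mid O_{W\setminus k})\le\mathcal E_k/2.$$

The score of $Y$ is $\sum_k\mathbb E[S_k\mid Y]$. By Jensen's inequality, its second moment is at most $\sigma^2|W|d$. As in [9], the Donsker–Varadhan inequality gives
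$$\mathbb E\|\mathbb E[S_k\mid Y]\|^2\le2\sigma^2I(O_k;Y)\le\sigma^2\mathcal E_k.$$
Cauchy–Schwarz now gives the other half of (22). ∎

Both bounds are concave in the energies, so they may be averaged over the conditioning.

Let $\chi(u)=\cos^2(\pi u/2)$ on $[-1,1]$. This density has location Fisher information $\pi^2$. We use the van Trees inequality [20] in the following form. Suppose that the joint density of $\tau\in[-\delta,\delta]^d$ and the data is continuously differentiable in $\tau$ and vanishes on the boundary of the cube. Then
$$\mathbb E\|\hat\tau-\tau\|^2\ge d^2/\mathcal J,$$
where $\mathcal J$ is the second moment of the joint score. Finally, the clipped predictor has loss at most $\min\{4,\|\hat f-f_\tau\|^2\}$.

### C. Unseen Directions: Proof of (19) for $m\le D$

Let $d=2\lceil D\rceil$ and $\delta=d^{-r-1/2}/2$. Let $\xi$ be uniform on $\{\pm1\}^d$, and let each $\mu_j$ be a uniformly chosen coordinate of $\xi$. Take $f_\tau=\langle\tau,\xi\rangle$, with the $\tau_i/\delta$ IID from $\chi$. Then $G_\tau$ acts as $1/d$ on linear functions, $\|d^rf_\tau\|\le1/2$, and $|f_\tau|\le1/2$. This is a latent model.

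Reveal the coordinate read by every neuron, the $\tau_i$ for the coordinates read by neurons $j<m$, and all narrow observations. At least $d/2$ coordinates of $\tau$ remain, and they are independent of what is revealed.

For a wide device, take $O_k=(\xi,y)$. Its score is $y\xi/(1+yf_\tau)$, restricted to the remaining coordinates. This score is centered, and its component along a unit vector $u$ is at most $2|\langle u,\xi\rangle|$ in absolute value. Hence $\sigma^2=O(1)$.

The linear Fourier coefficients of the clipped predictor estimate $\tau$. Bessel's inequality, the van Trees inequality, and (22) bound the Bayes risk below by a constant times
$$\frac{d^2}{d^{2r+2}+N\min\{d,NE\}}.$$
Lemma 2 gives (19).

### D. Calibration: Proof of (19) for $m>D$

In this model, all neurons share an unknown phase offset in each of $d$ cells. Narrow data determine the phase of each inner neuron. They cannot separate the shared offset from those neurons' individual deviations.

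Let $d=\lceil D\rceil$ and $\delta=d^{-r}$. The latent input is a uniform cell $i\in\{1,\dots,d\}$ and an independent uniform angle $\alpha$. Let all $\tau_i/\delta$ and $V_j(i)$ be IID from $\chi$. With $\alpha'=\alpha-\tau_i$, set
$$\mu_j=\tfrac12\cos\big(\alpha'+V_j(i)\big),\qquad f_\tau=c\cos\alpha .$$

*Source condition.* Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the functions $h(i)\cos\alpha'$ and $h(i)\sin\alpha'$, respectively. Expanding the cosine and using the symmetry of $V\sim\chi$ gives
$$4G_\tau=(\mathbb E\cos V)^2\cos\alpha'\otimes\cos\alpha'+\frac{\operatorname{Var}(\cos V)}{2d}\Pi_1+\frac{\operatorname{Var}(\sin V)}{2d}\Pi_2 .$$
Thus $\cos\alpha'$ is an eigenfunction with eigenvalue $\gtrsim1$. All eigenvalues on the range of $\Pi_1+\Pi_2$ are $\gtrsim1/d$. The function $\cos\alpha-\cos\alpha'$ lies in that range and has norm at most $\delta$. Therefore
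$$\|G_\tau^{-r}\cos\alpha\|\lesssim1+\delta d^r=2.$$
A small constant $c=c(r)\le1/2$ makes this a latent model.

*Side information.* Introduce an independent test sample, and condition on the cells of all samples. Let $i$ be the test cell, write $\tau=\tau_i$, and let $W$ be the set of wide devices in that cell. Let $U$ consist of:

- the public randomness, and all parameters and observations in the other cells;
- $V_j(i)$ for $j\ge m$, and $\beta_j=V_j(i)-\tau$ for $j<m$;
- the observations of the narrow devices in cell $i$.

The narrow observations have conditional means $\frac12\cos(\alpha+\beta_j)$ and $c\cos\alpha$. Given the $\beta_j$, their law does not depend on $\tau$. So $U$ has Fisher information $\pi^2(m-1)$.

*Wide samples.* For each device in $W$ and for the test sample, take $O=(\alpha',\phi_1,\dots,\phi_M,y)$. The angle $\alpha'$ is uniform for every $\tau$. Given $\alpha'$ and $U$, the law of the neurons $j\ge m$ does not depend on $\tau$.

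The other $m$ signs have means $\frac12\cos(\alpha'+\tau+\beta_j)$ and $c\cos(\alpha'+\tau)$. Their scores are conditionally independent, centered, and bounded by one. The score of $O$ is therefore $m$-sub-Gaussian.

By (22), the joint score of $\tau$, $U$, the test sample, and $Y$ has second moment
$$\mathcal J\le\pi^2\delta^{-2}+\pi^2m+m+m|W|\min\Big\{1,\sum_{k\in W}\mathcal E_k\Big\},$$
where $\mathcal E_k$ is now the expected energy given the cells.

The test cell is uniform and independent of training. Hence $\mathbb E|W|=N/d$ and $\mathbb E\sum_{k\in W}\mathcal E_k\le2NE/d$. By Markov's inequality and $m\le1/\varepsilon$, with probability at least $1/2$ over the cells,
$$\mathcal J\lesssim\frac1\varepsilon+\frac{mN}D\min\Big\{1,\frac{NE}D\Big\}. \tag{23}$$

*Prediction error.* Let $F$ be the clipped prediction at the test sample, let $\alpha'$ be its angle, and let $\mathcal S$ be the joint score. Integration by parts in $\tau$ gives
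$$\mathbb E\big[(F-c\cos(\alpha'+\tau))\,\sin\alpha'\;\mathcal S\big]=-c\,\mathbb E[\sin\alpha'\sin(\alpha'+\tau)]=-\frac c2\,\mathbb E\cos\tau .$$
Since $|\tau|\le1$, the right side has absolute value at least $c/4$. By Cauchy–Schwarz, the mean squared prediction error is at least $c^2/(16\mathcal J)$. Now (23) and Lemma 2 give (19).

### E. Unknown Signs: Proof of (20)

Let $\xi$ and $\eta_1,\eta_2,\dots$ be independent uniform signs. Take $\mu_j=\eta_j\xi/2$ and $f_\tau=4^{-r}\xi$. Here $G_\tau=\frac14\xi\otimes\xi$, so this is a latent model. The network with weights $a$ has loss
$$\big(\tfrac12\langle a,\eta\rangle-4^{-r}\big)^2+\tfrac34\|a\|^2. \tag{24}$$

Let $U$ contain the public randomness, the $\eta_j$ for $j<m$, and all narrow observations. The other signs $\eta_{\ge m}$ are independent of $U$. The argument for (21), applied given $U$, yields $I(\eta_{\ge m};Y\mid U)\le N^2E$.

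For every fixed $u$ with $\|u\|\le1$, we have $\mathbb E\exp(\langle u,\eta_{\ge m}\rangle^2/4)\le\sqrt2$. Apply the Donsker–Varadhan inequality to the outer signs and Cauchy–Schwarz to the inner ones. With the convention $0/0=0$, this gives
$$\mathbb E\frac{\langle a,\eta\rangle^2}{\|a\|^2}\le2m+8\big(N^2E+\ln\sqrt2\big). \tag{25}$$

Let $\mathcal R$ be the truncated risk of the protocol. If $\mathcal R$ exceeds a small constant depending on $r$, then $\mathcal R\gtrsim1/(m+N^2E)$ already. Otherwise, (24) is at most $2\mathcal R$ with probability at least $1/2$. On that event,
$$\langle a,\eta\rangle\ge4^{-r},\qquad \|a\|^2\le8\mathcal R/3.$$
By (25), $1/\mathcal R\lesssim m+N^2E$. Lemma 2 gives (20), which completes the proof. ∎
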